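# Existence and Uniqueness in Law for Stochastic Feedback Systems on Time Scales

Claude

*Autonomous unpublished manuscript*

Stochastic dynamic equations with bounded Borel coefficients and uniformly elliptic diffusion are shown to have Markov weak solutions on every compact time scale. In each state dimension $d\ge2$, all such equations are unique in law if and only if the time scale has forward dimension zero. This new dimension is defined by counting doubling steps inside the time scale, and it differs from the Hausdorff dimension. An example shows that uniqueness can fail on a time scale of Hausdorff dimension zero and be restored by adding countably many points.

## 1. Introduction

Dynamic programming produces a feedback by minimizing a Hamiltonian, and in general the minimizer is only Borel measurable. To use it, one must know that the closed-loop equation has a solution and that the feedback determines the law of that solution. Both facts are immediate for finitely many discrete times. In continuous time, Krylov proved weak existence for bounded Borel coefficients with uniformly elliptic diffusion [1]. Uniqueness in law then holds in dimension one, and also for continuous diffusion coefficients [2]. Nadirashvili showed that it can fail in dimension $d\ge3$ [3, 4].

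Hilger's time scales [5] include both kinds of time. Brownian motion on a time scale was constructed in [6], and equations with Lipschitz coefficients were solved in [7]. Zhu and Jia [8] derived an optimality principle, a Hamilton–Jacobi–Bellman equation and a verification theorem in this setting. Their verification theorem presupposes a solution of the closed-loop equation, which the Lipschitz theory does not supply for a measurable feedback. On which time scales does a measurable feedback define a process?

The answer cannot be assembled from the two classical cases. At a left-dense, right-scattered time, a discontinuous coefficient is evaluated at a state whose law may be singular [9], and this single value acts throughout a gap. Krylov's approximation argument gives no control of that value. Moreover, the gaps need not be well ordered, so they cannot be treated one after another.

The purpose of this paper is to answer the question for bounded Borel coefficients with uniformly elliptic diffusion. First, we prove weak existence on every compact time scale (Theorem 1). Second, we introduce the forward dimension $\dim_+\mathbb T$ and prove uniqueness in law when it vanishes (Theorem 2). These two results hold for all $d\ge1$. Third, whenever $\dim_+\mathbb T>0$ and $d\ge2$, we construct an equation with two different solution laws (Theorem 3). Its diffusion coefficient depends on time, and its ellipticity constant depends on $\mathbb T$. We do not characterize uniqueness for $d=1$.

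Several ideas come from earlier work. Selecting Markov families by compactness goes back to Krylov [10]. Uniqueness was deduced from Hölder estimates and a thin set of discontinuities by Krylov [11] and Safonov [12]. The counterexample uses error correction by noisy gates, as in von Neumann [13], to retain information from infinitely remote scales, as in Bramson and Kalikow [14]. To carry this information across a single gap, we use Nikodym's set [15].

The paper is organized as follows. Section 2 collects notation and the results that we quote. Section 3 states and proves the theorems. Section 4 applies the criterion to concrete time scales.

## 2. Preliminaries

After an affine change of time, let $\mathbb T\subset[0,1]$ be closed with $0,1\in\mathbb T$. Write $[s,t]_{\mathbb T}=[s,t]\cap\mathbb T$ and
$$\sigma(t)=\inf\{r\in\mathbb T:r>t\},\qquad \lfloor t\rfloor=\max[0,t]_{\mathbb T}.$$
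A point $t<1$ of $\mathbb T$ is right-scattered if $\sigma(t)>t$, and $(t,\sigma(t))$ is then a *gap*. Otherwise $t$ is right-dense. Left-dense and left-scattered points are defined symmetrically.

For probability measures, $\|\pi-\pi'\|=\sup_\Gamma|\pi(\Gamma)-\pi'(\Gamma)|$. The law of $X$ is $\mathcal L(X)$, and $|\Sigma|$ is the operator norm of a matrix. For $0<\lambda<1$, put
$$\Xi=\{(a,\Sigma):a\in\mathbb R^d,\ |a|\le\lambda^{-1},\ \lambda I\le\Sigma\le\lambda^{-1}I\}.$$
The *characteristics* of an Itô process are its drift and its covariance rate.

**Lemma 1** (see [1, Chapter 2] for (i) and [16, 17] for (ii)). *Let $X$ be an Itô process with adapted characteristics in $\Xi$. There are $C,c>0$, depending only on $d$ and $\lambda$, such that:*

*(i) $E\int_0^1g(t,X_t)\,dt\le C\|g\|_{L^{d+1}}$ for every Borel $g\ge0$.*

*(ii) If $|X_0|\le1/2$ and a Borel set $\Gamma$ contains at least half the measure of $(1,2)\times\{|x|<1\}$, then $E\int_0^21_\Gamma(t,X_t)\,dt\ge c$.*

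The case $d=1$ follows from $d=2$ by adding an independent Brownian coordinate.

**Lemma 2** (see [15]). *There is a set $F\subset(0,1)^2$ of measure one such that each $x\in F$ lies on a line meeting $F$ only at $x$.*

We also use standard facts about martingale problems [2]: their equivalence with weak solutions, and their stability under conditioning, concatenation and mixing.

## 3. Problem Statement and Main Results

Inserting a feedback into a control system gives an equation
$$\Delta X_t=a(t,X_t)\Delta t+b(t,X_t)\Delta W_t,\qquad X_s=x\in\mathbb R^d, \tag{1}$$
where $s\in\mathbb T$ and $W$ is a $d$-dimensional Brownian motion. As in [7, 8], this means
$$X_t=x+\int_s^ta(\lfloor r\rfloor,X_{\lfloor r\rfloor})\,dr+\int_s^tb(\lfloor r\rfloor,X_{\lfloor r\rfloor})\,dW_r,$$
and we use this formula for all real $t\in[s,1]$. Solutions are weak solutions. We assume throughout that

**(H)** $a$ and $b$ are Borel, and $\chi=(a,bb^{\mathsf T})$ takes values in $\Xi$.

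**Definition 1.** For $s<t\le u$ in $\mathbb T$, let $N_u(s,t)$ be the largest $n$ for which there are points $t=t_0<\dots<t_n\le u$ in $\mathbb T$ with
$$t_k-s\ge2(t_{k-1}-s),\qquad 1\le k\le n.$$
For $0<\theta<1$ and $E\subset[0,u]_{\mathbb T}$, define the *content*
$$H_u^\theta(E)=\inf\sum_i\theta^{N_u(s_i,t_i)}.$$
The infimum is over countable families of intervals $[s_i,t_i]\subset[0,u]$, with endpoints $s_i<t_i$ in $\mathbb T$, that cover all but countably many points of $E$. The *forward dimension* is
$$\dim_+\mathbb T=\inf\{\alpha>0:H_1^{2^{-\alpha}}(\mathbb T)=0\}\in[0,\infty].$$

Thus $\dim_+\mathbb T=0$ means that $H_1^\theta(\mathbb T)=0$ for every $\theta<1$. Crossing one gap counts as at most one step, however long the gap is.

**Lemma 3.** *(i) $N_u(s,t)$ does not decrease when $[s,t]$ shrinks. The content is countably subadditive and at most $1$.*

*(ii) If $E\subset[s,t]_{\mathbb T}$ and $u-s\ge2(t-s)$, then $H^\theta_u(E)\le\theta H^\theta_t(E)$.*

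*(iii) Given $u'<u$, the difference $N_1(s,t)-N_u(s,t)$ is bounded over $s<t\le u'$. If $u$ is right-scattered, it is bounded over $s<t\le u$.*

*(iv) If $t<u$ is right-dense, then $N_u(t,r)\to\infty$ as $r\downarrow t$, and $N_u(r,t)\to\infty$ as $r\uparrow t$, along $\mathbb T$.*

*Proof.* A doubling sequence remains one when $s$ is increased and $t_0$ is decreased. This gives the first assertion of (i), and the others are immediate. For (ii), clip a cover to $[s,t]$ and append $u$ to each doubling sequence. In (iii), the terms beyond $u$ are at distance at least $u-u'$, respectively $\sigma(u)-u$, from $s$, so their number is bounded. For (iv), use finitely many points of $\mathbb T\cap(t,u]$ whose distances from $t$ grow by factors of at least $3$. □

To prove existence, we add the current coefficient to the state. Let $\mathsf S_t=\mathbb R^d\times\Xi$ if $t\in[l,\sigma(l))$ for some right-scattered $l$, and let $\mathsf S_t=\mathbb R^d$ otherwise. Call a point *free* if it is left-dense and right-scattered.

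**Definition 2.** A *relaxed solution* from $(s,y)$, with $s\in[0,1]$ and $y\in\mathsf S_s$, is an Itô process $X$ together with $\mathcal F_l$-measurable marks $\xi_l\in\Xi$ at the right-scattered points. Its state is $Y_t=(X_t,\xi_l)$ on $[l,\sigma(l))$ and $Y_t=X_t$ elsewhere. We require that:

- $Y_s=y$;
- the characteristics are $\xi_l$ on the gap after $l$, and $\chi(t,X_t)$ for almost every $t\in\mathbb T$;
- $\xi_l=\chi(l,X_l)$ whenever $l>s$ is not free.

A *system* is a family of Borel kernels $P_{s,t}$ from $\mathsf S_s$ to $\mathsf S_t$ such that, from every $(s,y)$, some relaxed solution $Y$ is Markov with these kernels.

**Lemma 4.** *There are $\theta_0\in(0,1)$ and $C$, depending only on $d$ and $\lambda$, such that for every system, all $s<t\le u$ in $\mathbb T$, and all $y,y'\in\mathsf S_t$ with positions $x,x'$,*
$$\|P_{t,u}(y)-P_{t,u}(y')\|\le C\theta_0^{N_u(s,t)}\Big(1+\frac{|x-x'|}{\sqrt{t-s}}\Big). \tag{2}$$

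*Proof.* Let $\tau<\tau'$ be in $\mathbb T$, put $\rho^2=(\tau'-\tau)/2$, and start two processes at time $\tau$ with $|x-x'|\le\rho$. Let $G,G'$ be their space-time occupation measures on $[\tau,\tau']$. After scaling, Lemma 1(ii) gives $G(\Gamma)+G'(\Gamma^c)\ge c\rho^2$ for every Borel $\Gamma$. Hence $\mathcal L(X_r)$ and $\mathcal L(X'_r)$ have common mass at least $c/4$ for a set of $r\in(\tau,\tau')$ of positive measure. Choose such an $r$ that is not right-scattered.

If $r\in\mathbb T$, then $Y_r=X_r$. Otherwise $r$ lies in a gap with right endpoint $r'\le\tau'$. Whatever the mark, the Gaussian law of $X_{r'}-X_r$ dominates a fixed multiple of the uniform law on the ball of radius $\sqrt{r'-r}$. Also, $Y_{r'}$ is a fixed function of $X_{r'}$, because $r'$ is not free. In both cases the Markov property gives
$$\|P_{\tau,\tau'}(y)-P_{\tau,\tau'}(y')\|\le1-c_1,\qquad c_1=c_1(d,\lambda)>0.$$

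Put $[f]_\rho=\sup\{|f(y)-f(y')|:|x-x'|\le\rho\}$. For arbitrary states, $|f(y)-f(y')|\le[f]_\rho(1+|x-x'|/\rho)$. A maximal coupling and the bound $E|X_{\tau'}-X'_{\tau'}|\le C\rho$ therefore yield, for a fixed large $R$,
$$[P_{\tau,\tau'}f]_\rho\le(1-c_1+C/R)[f]_{R\rho}\le(1-c_1/2)[f]_{R\rho}.$$
Take every $m$th term of a longest doubling sequence, where $2^m-1\ge R^2\ge2$. The successive time increments grow by factors of at least $R^2$, and the first is at least $2(t-s)$. Iterating the last inequality for $0\le f\le1$ gives (2). □

*Remark 1.* If $(s,t]$ meets $\mathbb T$, then $y\mapsto P_{s,t}(y)$ is continuous in total variation, uniformly over all systems and all $\chi$ satisfying (H). For right-dense $s$, this follows from (2) and Lemma 3(iv). For $s\in[l,\sigma(l))$, it follows from the first Gaussian step. If $(s,t]$ misses $\mathbb T$, then $P_{s,t}$ is a weakly continuous kernel that is the same for all systems.

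Give the set of systems the topology of weak convergence of each $P_{s,t}(y)$. The *splice* $P*_uP'$ is the system that uses $P$ up to time $u$ and $P'$ afterwards. Its kernel for $s\le u\le t$ is $P_{s,u}P'_{u,t}$.

**Lemma 5.** *The set of systems is nonempty and compact, and splicing at a fixed time is continuous.*

*Proof.* The joint laws of paths and marks of the relaxed solutions from $(s,y)$ are tight. They also form a closed set. Indeed, approximate $\chi$ by continuous functions. Lemma 1(i) controls the error in the martingale problem on $\mathbb T$. The constraint at a nonfree $l>s$ passes to the limit because $X_l$ follows a Gaussian step, and so has a uniformly bounded density. The same argument applies to varying coefficients $\chi_n$, provided that $\chi_n(t,\cdot)\to\chi(t,\cdot)$ almost everywhere for each $t$.

By Tychonoff's theorem, any net of systems has a subnet along which these laws converge for all $(s,y)$. By Remark 1, $P_{s,t}f$ then converges locally uniformly for every bounded continuous $f$. Compositions of kernels therefore pass to the limit. This proves that the limit is a system and that splicing is continuous.

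Finally, mollify $\chi$ in $x$. The resulting Lipschitz equations have pathwise unique solutions, which form systems for the mollified coefficients. Any cluster point is a system for $\chi$. □

**Theorem 1** (existence). *Assume (H), with $d\ge1$ and $\mathbb T$ arbitrary. Then (1) has a weak solution from every $(s,x)$. These solutions can be chosen to be Markov on $\mathbb T$ with a common family of Borel transition kernels.*

*Proof.* For a free point $l$, let $R_lP$ be the system obtained from $P$ by resetting the mark to $\chi(l,X_l)$ on arrival at $l$. Then $R_lP=P$ exactly when every $P_{s,l}(y)$ with $s<l$ is carried by the graph of $\chi(l,\cdot)$. We need a system fixed by all the maps $R_l$, which need not be continuous.

Call a set of systems *stable* if it is nonempty, closed, and invariant under splicing and under every $R_l$. By Lemma 5 and Zorn's lemma, there is a minimal stable set $\mathcal M$. Put $\mathcal M_l=\{P\in\mathcal M:R_lP=P\}$.

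We claim that $\overline{\mathcal M_l}$ is stable. It is invariant under splicing by continuity, and under $R_l$ because $R_l\mathcal M=\mathcal M_l$. Let $l'\ne l$ be free, and let $P=\lim P^\alpha$ with $P^\alpha\in\mathcal M_l$. Then
$$R_{l'}P=\lim P^\alpha*_l(R_{l'}P)\quad\text{if }l<l',\qquad R_{l'}P=\lim\,(R_{l'}P)*_{l'}P^\alpha\quad\text{if }l'<l.$$
The systems under these limits belong to $\mathcal M_l$, which proves the claim. By minimality, each $\mathcal M_l$ is dense in $\mathcal M$.

If there are finitely many free points, apply the corresponding resets to any system. Otherwise enumerate them as $l_1,l_2,\dots$. List countably many triples $(s,y,l_j)$ so that, for each $j$, the times $s$ increase to $l_j$ and, for each such $s$, the states $y$ are dense in $\mathsf S_s$.

Starting from any $P^0\in\mathcal M$, we construct $P^k\in\bigcap_{j\le k}\mathcal M_{l_j}$. Choose $u<l_k$ so that $(u,l_k]$ contains no $l_j$ with $j<k$. Replace $P^{k-1}$ on $[u,l_k]$ by a system $P^\alpha\in\mathcal M_{l_k}$, where $P^\alpha\to P^{k-1}$. The result lies in $\bigcap_{j\le k}\mathcal M_{l_j}$.

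For $j<k$, the kernel from $(s,y)$ to $l_j$ changes only if $s<l_k<l_j$. In that case it is a weakly convergent law at time $l_k$, followed by the fixed kernel $P^{k-1}_{l_k,l_j}$. By Remark 1, it converges in total variation. Choose $\alpha$ so that the change is at most $2^{-k}$ for those of the first $k$ triples that have $j<k$. This defines $P^k$.

Let $P$ be a cluster point of $(P^k)$. For each listed triple, $P^k_{s,l_j}(y)$ converges in total variation, so $P_{s,l_j}(y)$ is carried by the graph of $\chi(l_j,\cdot)$. Remark 1 extends this to all $y$, and the Chapman–Kolmogorov equation extends it to all $s<l_j$. Starting $P$ from $x$, with mark $\chi(s,x)$ if $s$ is right-scattered, gives the required solutions. □

**Theorem 2** (uniqueness). *Assume (H), with $d\ge1$. If $H_1^{\theta_0}(\mathbb T)=0$, and in particular if $\dim_+\mathbb T=0$, then (1) is unique in law from every $(s,x)$.*

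*Proof.* Let $P_{s,t}$ be the kernels on $\mathbb R^d$ given by Theorem 1. For $s<t\le u$ in $\mathbb T$, put
$$e_u(s,t)=\sup\|\mathcal L(X_t)P_{t,u}-P_{s,u}(x)\|,$$
where the supremum is over all $x$ and all solutions from $(s,x)$. This vanishes when $(s,t)$ is a gap. Conditioning and (2) give
$$e_u(s,t)\le e_u(s,r)+e_u(r,t),\qquad e_u(s,t)\le e_t(s,t),\qquad e_u(s,t)\le C\theta_0^{N_u(s,t)}. \tag{3}$$
If $r_n\uparrow t$ in $\mathbb T$, then $\mathcal L(X_{r_n})P_{r_n,t}\to\mathcal L(X_t)$ weakly. Lower semicontinuity of total variation gives
$$e_t(s,t)\le\liminf_n e_t(s,r_n). \tag{4}$$

Fix $s<u'<u$ in $\mathbb T$ and $\varepsilon>0$. By Lemma 3(i) and (iii), all but countably many points of $[s,u']_{\mathbb T}$ are covered by intervals $[s_i,t_i]\subset[s,u']$ with $\sum\theta_0^{N_u(s_i,t_i)}<\varepsilon$. By Lemma 3(iv), we can add intervals, keeping the sum below $2\varepsilon$, so that every right-dense point of $[s,u')$ lies in some $[s_i,t_i)$.

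Define an increasing transfinite sequence starting at $s$. From a right-scattered point $\tau$, move to $\sigma(\tau)$. From a right-dense point $\tau\in[s_i,t_i)$, move to $t_i$, and call $[\tau,t_i]$ a *link*. At limit ordinals, take the supremum. The sequence reaches $u'$ at a countable ordinal and uses each $i$ at most once. Thus $\sum_J\theta_0^{N_u(J)}<2\varepsilon$, where $J$ runs over the links.

We claim that for terms $\tau<\tau'$ of the sequence and all $w\in[\tau',u]_{\mathbb T}$,
$$e_w(\tau,\tau')\le C\sum_{J\subset[\tau,\tau']}\theta_0^{N_w(J)}. \tag{5}$$
Use induction on the index of $\tau'$. Successor steps follow from (3). At a limit index, the case $w=\tau'$ follows from (4). For $w>\tau'$, it suffices by (3) to show that $e_w(r,\tau')\to0$ as $r\uparrow\tau'$ along the sequence. If $\tau'$ is right-dense, this follows from (3) and Lemma 3(iv). If $\tau'$ is right-scattered, the case already proved gives
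$$e_w(r,\tau')\le e_{\tau'}(r,\tau')\le C\sum_{J\subset[r,\tau']}\theta_0^{N_{\tau'}(J)}.$$
By Lemma 3(iii), this is a tail of a convergent series. So (5) holds.

Letting $\varepsilon\to0$ gives $e_u(s,u')=0$. Then $e_u(s,u)=0$, by (4) if $u$ is left-dense and by crossing the last gap otherwise. Hence every solution from every $(s,x)$ has the marginals $P_{s,u}(x)$. Conditioning determines all its finite-dimensional distributions. □

We turn to the converse. From now on $d=2$, $a=0$ and $b=\Sigma^{1/2}$ with $\lambda I\le\Sigma\le I$, where $\lambda$ is chosen last. A coordinate is *frozen* when its variance rate is $\lambda$, and the process is frozen when $\Sigma=\lambda I$. The letter $C$ and the symbol $O(\cdot)$ now involve absolute constants only.

The plan is to store a signal in the position of $X$ at a small spatial scale and to rewrite it repeatedly at larger scales. Each rewriting weakens the signal slightly, and the loss is made up by combining signals from different parts of $\mathbb T$.

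A pair $(A,B)$ of bounded Lipschitz functions on $\mathbb R^2$, with $B$ nowhere zero, is *$(\varepsilon,\rho)$-slow* if $\rho(|\nabla A|+|\nabla B|)\le\varepsilon|B|$, where $\varepsilon\le1$. Then
$$|A(y)-A(x)|+|B(y)-B(x)|\le(e^{\varepsilon|y-x|/\rho}-1)|B(x)|. \tag{6}$$
Suppose that $y$ is the endpoint of a continuous martingale from $x$ with $\int|\Sigma|\,dt\le8\rho^2$. By the Gaussian tail bound, (6) then has $L^2$ norm at most $C\varepsilon|B(x)|$. If the process is frozen for a time bounded by a fixed multiple of $\rho^2$, this norm is $o(1)|B(x)|$ as $\lambda\to0$. We use both facts without further comment.

**Lemma 6.** *For $0<\varepsilon<1$ there are $\omega>0$ and a $\mathbb Z^2$-periodic Lipschitz function $\varphi:\mathbb R^2\to[-3,2]$ such that:*

*(i) $\varphi=2$ where $\operatorname{dist}(x_2,\mathbb Z)\le\omega$, and $\varphi=-3$ where $\operatorname{dist}(x_2,\mathbb Z+\frac12)\le\omega$.*

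*(ii) For every $x$ there are matrices $\omega I\le\Gamma_\pm\le I$ such that the mean of $\varphi$ is at least $2-\varepsilon$ under $\mathcal N(x,\Gamma_+)$ and at most $-3+\varepsilon$ under $\mathcal N(x,\Gamma_-)$.*

*Proof.* Take $F$ from Lemma 2. Choose a periodic open set $U\supset\mathbb R^2\setminus(F+\mathbb Z^2)$ that has mass less than $\varepsilon/10$ under every $\mathcal N(x,I)$. Each $x$ is the center of a segment that lies in $U$, except possibly for $x$ itself. So some Gaussian law centered at $x$ on that line, with small variance, gives $U$ mass greater than $1-\varepsilon/10$. Since $U$ is open, a nearby nondegenerate Gaussian law does the same.

The functions $g_n=\min\{1,n\operatorname{dist}(\cdot,U^c)\}$ increase to $1_U$. Consider the set of $x$ at which $g_n$ has mean greater than $1-\varepsilon/10$ under $\mathcal N(x,\Gamma)$ for some $I/n\le\Gamma\le I$. These open sets increase with $n$ and cover the torus, so one of them is the whole torus. For this $n$, the function $5g_n-3$ satisfies (ii) with $\varepsilon/2$ and $\Gamma_-=I$. The Gaussian laws involved have uniformly bounded densities on the torus. A modification on sufficiently thin strips therefore gives (i) and preserves (ii). □

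**Lemma 7** (rewriting). *There is an absolute constant $C_0\ge1$ with the following property. For $0<\varepsilon\le1/(4C_0)$ there is a Lipschitz function $\varphi_\varepsilon:\mathbb R^2\to[-3,2]$ such that the assertion below holds for all $L\ge2$ and $\lambda\le\lambda(\varepsilon,L)$.*

*Let $(A,B)$ be $(\varepsilon,1)$-slow, let $Z:\mathbb R^2\to[-3,2]$ be Lipschitz, and let $t<u$ be points of a time scale. Assume one of the following:*

- *(G) $u=\sigma(t)$, $1\le u-t\le L$, and $\zeta>0$ is arbitrary.*
- *(R) $1\le u-t\le2$, $\operatorname{Lip}Z\le L$, and $\zeta=\varepsilon/100$.*

*Then for every Borel $f$ with $|f-A-B\varphi_\varepsilon|\le\varepsilon|B|$, there is a coefficient $\lambda I\le\Sigma\le I$ on $[t,u)$, with $\int|\Sigma|\,dt\le2$, whose transition kernel $P$ from $t$ to $u$ satisfies*
$$|Pf-g|\le\zeta|B|,\qquad g=A+(1-C_0\varepsilon)BZ.$$
*As $f$ varies with the other data fixed, $\Sigma$ keeps one of two forms:*

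- *(a) It equals $\lambda I$ except at one fixed right-scattered time, where it is constant on the squares of a fixed grid.*
- *(b) It is constant in time on five fixed intervals and has a fixed Lipschitz bound in $x$.*

*Proof.* Take $\varphi,\omega$ from Lemma 6. Let $\nu\le\min\{\varepsilon,\omega/2,1/20\}$ be small, depending only on $\varepsilon$.

We first record a parking property. There are $K\ge1$ and $\mu_0\le1/20$, depending only on $\nu$, such that the following holds on any time scale of length in $[1/10,2]$ with gaps at most $\mu_0$. If $\lambda\le\mu_0p^2$ and $\mathcal Z$ is a coset of $p\mathbb Z$, the scalar solution of
$$\Delta Y=\max\{\sqrt\lambda,K\operatorname{dist}(Y,\mathcal Z)\}\Delta W \tag{7}$$
ends within $\nu p$ of $\mathcal Z$ with probability at least $1-\nu$, from any starting point.

To see this, scale to $\mathcal Z=\mathbb Z$. The solution of $d\bar Y=K\operatorname{dist}(\bar Y,\mathbb Z)\,dW$ stays between two consecutive integers, where the distance function is concave. So $E\operatorname{dist}(\bar Y_\tau,\mathbb Z)$ is nonincreasing, while $K^2\int_0^\infty E\operatorname{dist}(\bar Y_\tau,\mathbb Z)^2d\tau\le1/4$. The mean distance is thus at most $2/K$ for $\tau\ge1/10$. By Gronwall's inequality, $\|Y_\tau-\bar Y_\tau\|_{L^2}$ is at most $\sqrt{\mu_0}$ times a constant depending on $K$. Choose $K$ large and then $\mu_0$ small.

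Now fix $p=\min\{1/K,\sqrt{\mu_0}\}$ and put $\varphi_\varepsilon(x)=\varphi(x/p)$.

*Case 1: $[t,u]$ contains a gap $(l,l')$ of length at least $\mu_0$.* Freeze the process off this gap, and set $\Sigma(l,x)=p^2\Gamma(x)/(l'-l)$ with $\omega I\le\Gamma(x)\le I$. Let $\Phi(x,\Gamma)$ be the mean of $f(X_u)$ when $X_l=x$ and the matrix $\Gamma$ is used.

For small $\lambda$, Lemma 6 shows that $\Phi(x,\Gamma_+)$ and $\Phi(x,\Gamma_-)$ are within $C\varepsilon|B(x)|$ of $(A+2B)(x)$ and $(A-3B)(x)$, respectively. If $C_0\ge C$, then $g(x)$ lies between them, so $\Phi(x,\Gamma)=g(x)$ for some $\Gamma$. Both $|\nabla_x\Phi|/|B|$ and $|\nabla g|/|B|$ are bounded independently of $f$ and $\Gamma$. Choose $\Gamma$ at the center of each square of a fine grid and use it on that square. The error is then at most $\zeta|B|/2$.

In case (G) we have $l=t$, and we are done. In case (R), the frozen interval $[t,l]$ adds an error $o(1)|B|$, uniformly for fixed $L$.

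*Case 2: all gaps in $[t,u]$ are shorter than $\mu_0$.* Then (R) holds. Split $[t,u]$ at points of the time scale into five stages of length at least $1/10$. Put $S(y)=2\operatorname{dist}(y,\mathbb Z)$. Let $\psi:\mathbb R\to[0,1]$ be Lipschitz, equal to $0$ below $-\nu$ and to $1$ above $\nu$.

We say that a coordinate *parks at period $p$ with switch $z(x)$* if its diffusion coefficient is $\psi(z)b_++(1-\psi(z))b_-$. Here $b_+$ and $b_-$ are the coefficients in (7) for $p\mathbb Z$ and $p(\mathbb Z+\frac12)$. For a small $p'<p$ and a function $q$ defined below, take $\Sigma$ diagonal as follows.

| Stage | First coordinate | Second coordinate |
|---|---|---|
| 1 | frozen | variance rate $p'$ |
| 2 | parks at period $p'$, switch $q(x)-S(x_2/p')$ | frozen |
| 3 | frozen | variance rate $1$ |
| 4 | frozen | parks at period $p$, switch $\frac12-S(x_1/p')$ |
| 5 | variance rate $1$ | frozen |

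Let $Q_\pm$ be the kernel of stages 3–5 with the switch replaced by $\pm1$. For small $\lambda$, the parking property and Lemma 6(i) give
$$|Q_+f-A-2B|+|Q_-f-A+3B|\le C\varepsilon|B|.$$
Under $Q_\pm$ the coordinates are independent. The first is Gaussian with variance at least $1/10$, and the second begins with such a Gaussian step. So $Q_\pm$ factors as an $\mathcal N(0,I/10)$ step followed by a martingale kernel. Differentiating the Gaussian density gives $|\nabla Q_\pm f|\le C|B|$. For large $C_0$, the function
$$q=\frac{g-Q_-f}{Q_+f-Q_-f}$$
therefore takes values in $[0,1]$ and has Lipschitz constant at most $CL$.

Choose $p'$ small in terms of $\varepsilon$ and $L$, and then choose $\lambda$ small. Start from $x$, and let $X'$ and $X''$ be the positions after stages 1 and 2. The law of $S(X'_2/p')$ is within $\nu$ of the uniform law on $[0,1]$. Put $m=+$ if $S(X'_2/p')<q(x)$, and $m=-$ otherwise. Then $m=+$ with probability $q(x)+O(\nu)$.

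Outside an event of probability $O(\nu)$, the switch in stage 2 has sign $m$ and modulus at least $\nu$ throughout that stage. By pathwise uniqueness, the first coordinate then follows (7) with coefficient $b_m$ and period $p'$. Outside a further event of probability $O(\nu)$, it ends within $\nu p'$ of its target coset and stays within $p'/10$ of that coset during stages 3 and 4. The second switch then also selects $m$.

Thus, with probability $1-O(\nu)$, $X_u$ equals a variable whose conditional law after stage 2 is $Q_m(X'',\cdot)$. We may also assume that $E|X''-x|\le\nu$. The Cauchy–Schwarz inequality gives
$$Pf(x)=q(x)Q_+f(x)+(1-q(x))Q_-f(x)+O(\sqrt\nu)|B(x)|=g(x)+O(\sqrt\nu)|B(x)|.$$
This proves the lemma for small $\nu$. □

Next we locate the times at which signals are rewritten. Fix $\theta<1$ with $H_1^\theta(\mathbb T)>0$, omit $\theta$ from the notation, and adjoin the point $2$ to $\mathbb T$.

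**Definition 3.** A *node* is a tuple $(E,r,s,t,u)$. Here $E\subset\mathbb T$ is compact with minimum $s$ and diameter at most $r$, and $t<u$ are points of $\mathbb T$ with $\max E\le t\le s+5r$. It must have one of two types:

- (G) $u=\sigma(t)\ge t+r$.
- (R) $t\ge\max E+r$ and $r\le u-t\le2r$.

Its *span* is $[s,u]$, its *slot* is $[t,u)$, its *scale* is $\rho=\sqrt r$, and its *weight* is $h=H_t(E)$.

**Lemma 8.** *Given $0<\delta\le1/32$ and $n_0\ge3$, there are $\kappa>0$ and $\Lambda\ge5$ such that every node of weight $h>0$ has children $(E_k,r_k,s_k,t_k,u_k)$, $1\le k\le n$, which are nodes with $E_k\subset E$ and*
$$s\le s_1<u_1\le s_2<\dots<u_n\le t,\qquad t-s_k\le\Lambda r_k.$$
*A child of type (R) has $u_k<t$. Moreover, one of the following holds:*

*(i) $n=1$, $\rho_1\le\rho/4$ and $h_1\ge\theta^{-1/2}h$.*

*(ii) $n=2$ and $h_k\ge\kappa h$.*

*(iii) $n\ge n_0$, the parent has type (G), and $h_k\ge h/n^3$.*

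*In cases (ii) and (iii), $\rho_1\le\delta\rho/n$ and $\rho_k\le\delta\rho_{k-1}$ for $k\ge2$.*

*Proof.* Let $E'\subset E$ be compact and uncountable, with minimum $s'$, diameter at most $r'$, and $t-\max E'\ge10r'$. We complete it to a node of size $r'$ as follows. If a gap of length at least $r'$ starts in $[\max E',s'+5r']$, take it as the slot. Otherwise, let $t'$ be the first point of $\mathbb T$ at or after $\max E'+r'$, and let $u'$ be the first point at or after $t'+r'$. This gives type (R), with $u'\le s'+5r'$. In both cases $u'$ is at most any point of $\mathbb T$ exceeding $s'+5r'$. By Lemma 3(ii), the new node has weight at least $H_t(E')/\theta$.

Put $M=\lceil10/\delta^2\rceil$, fix an integer $i$ with $2^{-i}\le\delta^2$, and let $\Lambda=2^{i+1}M$. Cover $[t-5r,t)$ by the blocks $[t-\ell,t-\ell/2]$, where $\ell=5r,5r/2,5r/4,\dots$. Cut each block into $M$ equal closed intervals. Their intersections with $E$ are the *pieces*, and the size of a piece is the length of its interval. A piece of size $r'$ lies at distance between $Mr'$ and $2Mr'$ from $t$. A parent of type (R) has at most $3M$ nonempty pieces.

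Choose a piece $E^*$, of size $r^*$, whose content $H_t$ is at least half the supremum over all pieces. Let $E^+$ be its union with the pieces in the twenty neighboring intervals on each side. Then $E^+$ has diameter at most $64r^*\le r/16$ and distance at least $640r^*$ from $t$. If $H_t(E^+)\ge\theta^{1/2}h$, complete $E^+$ with size $64r^*$. This gives (i).

Otherwise the remaining pieces have total content at least $2\kappa_0h$, where $2\kappa_0=1-\theta^{1/2}$. Since $\sum j^{-2}<2$, there is $j\ge1$ such that $j$ of them have content at least $\kappa_0h/j^2$ each. Let $j_0>3M$ be a large constant.

Suppose that $j\ge j_0$. Then the parent has type (G). The $j$ pieces come from at least $j/M$ blocks, and we choose one piece from every $i$th of these blocks. Successive sizes shrink by a factor of at least $\delta^{-2}$, and successive pieces are at least ten times the earlier size apart. Keep the last $n$ pieces, where $n$ is the integer part of $j/(2Mi)$. At least $n$ pieces were discarded, so $\rho_1\le\delta^n\rho\le\delta\rho/n$. For large $j_0$ we have $n\ge n_0$ and $\kappa_0/j^2\ge n^{-3}$. Completing the pieces gives (iii).

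Suppose that $j<j_0$. Use $E^*$ and one of the $j$ pieces. Twenty intervals separate them, so they are at least ten times the earlier size apart. Cut the later interval into $2^i$ equal parts, and keep a part of largest content. Since $r_1\le5r/(2M)\le\delta^2r/4$, completion gives (ii) with $\kappa=2^{-i-1}\kappa_0/j_0^2$. □

**Theorem 3** (nonuniqueness). *Let $\dim_+\mathbb T>0$ and $d\ge2$. There are $\lambda>0$ and a Borel function $b$, with $\lambda I\le bb^{\mathsf T}\le I$, such that*
$$\Delta X_t=b(t,X_t)\Delta W_t,\qquad X_0=0,$$
*has two weak solutions with different laws at time $1$.*

*Proof.* It suffices to treat $d=2$ and then add independent Brownian coordinates.

*Step 1: constants.* Choose the following in order.

1. A small absolute constant $\varepsilon_0\le1/12$ with $e^{-8C_0\varepsilon_0}\ge0.95$. Step 4 imposes further absolute bounds on it. Put $L_0=\operatorname{Lip}\varphi_{\varepsilon_0}$.
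2. Numbers $\delta\le1/32$ with $(4+16L_0)\delta\le\varepsilon_0/2$, and $n_0\ge(3/\varepsilon_0)^4$. Lemma 8 gives $\kappa$ and $\Lambda$.
3. A number $\gamma\in(0,1/12]$ with $\kappa^\gamma\ge0.99$, and then $\eta\in(0,\varepsilon_0]$ with $e^{8C_0\eta}\le\theta^{-\gamma/2}$.

Apply Lemma 8 repeatedly, starting from the root $([0,1]_{\mathbb T},1,0,1,2)$. This gives an infinite, finitely branching tree of nodes with disjoint slots.

Assign a parameter $\varepsilon$ to each node. The root has parameter $\varepsilon_0$. The children of a node with parameter $\varepsilon$ have parameter $\varepsilon'=\max\{\varepsilon/2,\eta\}$ if $n=1$, and $\varepsilon'=\varepsilon_0$ otherwise. The *pattern* and the *strength* of a node are
$$\phi(x)=\varphi_\varepsilon(x/\rho),\qquad \beta=\tfrac12\varepsilon_0e^{-8C_0\varepsilon}h^\gamma.$$
Only finitely many values of $\varepsilon$ occur. Let $L_*$ bound the Lipschitz constants of the corresponding $\varphi_\varepsilon$, and put $L=\max\{\Lambda,2L_*\sqrt\Lambda\}$. Finally, take $\lambda\le1/\Lambda$ small in terms of all these constants. The requirements on $\lambda$ below do not depend on the node.

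*Step 2: gates.* Let a node have children with patterns $\phi_1,\dots,\phi_n$. Put $Z_0=0$ and $Z_k=Z_{k-1}+D_k\phi_k$, where
$$\begin{aligned}
&D_1=1&&\text{if }n=1,\\
&D_1=-\tfrac12,\quad D_2=(Z_1-2)/3&&\text{if }n=2,\\
&D_k=w(1-Z_{k-1}^2),\quad w=\varepsilon_0/\sqrt n&&\text{if }n\ge n_0.
\end{aligned}$$
For $n=2$, we have $-1\le D_2\le-1/6$, and $Z_2$ is affine in each of $\phi_1,\phi_2$ with corner values $-3,2,7/6,2$. For $n\ge n_0$, each step multiplies $1\pm Z$ by factors in $[1/2,3/2]$, so $|Z_k|<1$. In all cases,
$$Z_k\in[-3,2],\quad |D_k|\le1,\quad |D_1|\ge\frac{\varepsilon_0}n,\quad \frac14\le\Big|\frac{D_{k+1}}{D_k}\Big|\le4,\quad |\nabla D_{k+1}|\le|\nabla Z_k|.$$

Give the root the pair $(A,B)=(0,1)$. If a node has the pair $(A,B)$, put $\hat B=(1-C_0\varepsilon)B$ and give child $k$ the pair
$$A_k=A+\hat BZ_{k-1},\qquad B_k=\hat BD_k.$$
With $A_{n+1}=A+\hat BZ_n$, we have $A_{k+1}=A_k+B_k\phi_k$ for $1\le k\le n$.

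Each node's pair is $(\varepsilon,\rho)$-slow for its own $\varepsilon$ and $\rho$, by induction from the root. For $n=1$ this follows from $\rho_1\le\rho/4$. For $n\ge2$, we have $|\nabla Z_k|\le4|\nabla Z_{k-1}|+L_0|D_k|/\rho_k$. Since $\delta\le1/32$, induction on $k$ gives
$$\rho_k|\nabla Z_{k-1}|\le8\delta L_0|D_k|,\qquad \rho_k|\nabla Z_k|\le2L_0|D_k|.$$
Also $\rho_k/\rho\le\delta^k/n\le\delta|D_k|/\varepsilon_0$. Hence
$$\rho_k(|\nabla A_k|+|\nabla B_k|)\le\rho_k\big(4\varepsilon/\rho+2|\nabla Z_{k-1}|\big)|B|\le(4+16L_0)\delta|BD_k|\le\varepsilon_0|B_k|.$$

For a node of type (R), we have $r\le t-s_n\le\Lambda r_n$, and so $\rho\operatorname{Lip}Z_n\le L$. A slot of type (G) has length at most $\Lambda r$. After scaling time by $r$ and space by $\rho$, Lemma 7 therefore applies on every slot with $Z=Z_n$.

*Step 3: a finite number of generations.* Fix a depth $m$. An *approximate solution* on the span of a node is a family of laws of continuous martingales, Borel in the starting point. Its covariance rate lies between $\lambda I$ and $I$, has integrated norm at most $7r$, and equals $\Sigma(\lfloor\tau\rfloor,X_{\lfloor\tau\rfloor})$ outside the spans of depth $m$.

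**Claim.** Consider a node of depth at most $m$ and a Borel function $f$ with $|f-A-B\phi|\le\varepsilon|B|$. There are a coefficient $\Sigma$ on its span and an approximate solution whose kernel $P$ satisfies
$$|Pf-A|\le\varepsilon_0|B|/20. \tag{8}$$
For each $\tilde\beta\in[0,\beta]$, there is an approximate solution for the same $\Sigma$ whose kernel $P'$ satisfies
$$Pf-P'f=\tilde\beta|B|. \tag{9}$$
The coefficient is given by Lemma 7 on slots of depth less than $m$, and it equals $\lambda I$ elsewhere.

For (9), it is enough to find $P'$ with $Pf-P'f\ge\beta|B|$. Equality then follows by mixing the two solutions with a probability that depends on the starting point.

We argue by backward induction on the depth. At depth $m$, freeze the process on $[s,t]$. On the slot, use Lemma 7 with $\zeta=\varepsilon/100$, taking $Z=0$ for $P$ and $Z=-\operatorname{sign}B$ for $P'$. For small $\lambda$, this gives (8) and $Pf-P'f\ge|B|/2$.

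At a smaller depth, use Lemma 7 on the slot with $Z=Z_n$. For type (G), take $\zeta=\varepsilon'\inf|D_n|/4$. For type (R), we have $n\le2$ and hence $|D_n|\ge1/6$. Put $s_{n+1}=t$, and let $f_{n+1}$ be the image of $f$ under the kernel of the slot. For both types, the following holds with $k=n$:
$$|f_{k+1}-A_{k+1}|\le\varepsilon'|B_k|/2. \tag{10}$$

Now proceed backward in $k$. Freeze the process on $[u_k,s_{k+1}]$, whose length is at most $\Lambda r_k$. We have $\rho_k|\nabla A_{k+1}|\le C(1+L_*)|B_k|$ and $\varepsilon'\ge\eta$. For small $\lambda$, the frozen kernel therefore sends $f_{k+1}$ to a function $\tilde f_k$ with
$$|\tilde f_k-A_k-B_k\phi_k|\le\varepsilon'|B_k|.$$
Apply the claim to child $k$ and $\tilde f_k$. It gives a coefficient and a kernel $P_k$, and we put $f_k=P_k\tilde f_k$. Then $|f_k-A_k|\le\varepsilon_0|B_k|/20$. If $k\ge2$, this implies (10) for $k-1$, because $\varepsilon'=\varepsilon_0$ and $|B_k|\le4|B_{k-1}|$.

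Finally, freeze the process on $[s,s_1]$, and let $P$ be the concatenation of all these kernels. We have $|f_1-A|\le(1-C_0\eta)\varepsilon_0|B|/20$, so (8) holds for small $\lambda$.

*Step 4: the difference between the solutions.* Let $\beta'$ be the minimum of $n^{-1/2}$ and the strengths of the children. Form $P'$ by replacing each $P_k$ with the kernel $P'_k$ that satisfies (9) with $\tilde\beta=\beta'$. Let $E'$ denote expectation for this solution started from $x$, and put $V_k=f_k(X_{s_k})$. Then
$$E'[V_{k+1}\mid\mathcal F_{s_k}]=V_k-\beta'|B_k(X_{s_k})|. \tag{11}$$
Summing gives the exact identity
$$Pf(x)-P'f(x)=\beta'\mathcal G\,|B(x)|,\qquad \mathcal G=\sum_{k=1}^n\frac{E'|B_k(X_{s_k})|}{|B(x)|}.$$
It remains to show that $\beta'\mathcal G\ge\beta$.

If $n=1$, then $\mathcal G\ge(1-C_0\varepsilon)(1-o(1))\ge e^{-4C_0\varepsilon}$ for small $\lambda$. Since $\varepsilon'\le\varepsilon/2+\eta$,
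$$\beta'\mathcal G\ge\beta\,e^{-8C_0\eta}\theta^{-\gamma/2}\ge\beta.$$

If $n=2$, the first term of $\mathcal G$ is $1/2+O(\varepsilon_0)$. By (8), (11) and $\beta'\le\varepsilon_0$, we have $E'V_2=A(x)+O(\varepsilon_0)|B(x)|$. Hence $E'(A_2-A)(X_{s_2})=O(\varepsilon_0)|B(x)|$. Since $B_2=(A_2-A-2\hat B)/3$, the second term is $2/3+O(\varepsilon_0)$. So $\mathcal G\ge1.1$ for small $\varepsilon_0$, and
$$\beta'\mathcal G\ge1.1\cdot0.95\cdot0.99\,\beta\ge\beta.$$

Suppose that $n\ge n_0$. By (10) and the slowness of $(A_k,B_k)$, the conditional $L^2$ norm of $V_{k+1}-V_k$ is at most $C|B_k(X_{s_k})|\le Cw|B(X_{s_k})|$. Split these increments into martingale differences and the drifts in (11). Since $\beta'\le n^{-1/2}$,
$$E'|V_k-V_1|\le C(w\sqrt n+nw\beta')|B(x)|\le C\varepsilon_0|B(x)|.$$
Because $f_k=A+\hat BZ_{k-1}+O(\varepsilon_0)|B|$, it follows that $E'|\hat BZ_{k-1}|(X_{s_k})\le C\varepsilon_0|B(x)|$. Using $1-Z_{k-1}^2\ge1-|Z_{k-1}|$, we obtain
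$$\mathcal G\ge nw(1-C\varepsilon_0)\ge\varepsilon_0\sqrt n/2.$$
If $\beta'=n^{-1/2}$, then $\beta'\mathcal G\ge\varepsilon_0/2\ge\beta$. Otherwise $\beta'\ge0.95\,n^{-3\gamma}\beta\ge0.95\,n^{-1/4}\beta$, and the choice of $n_0$ gives $\beta'\mathcal G\ge\beta$. This proves the claim.

*Step 5: the limit.* Apply the claim at the root with $f=\phi$. For each $m$ we obtain a coefficient $\Sigma^m$ and two approximate solutions from $0$. Their expectations of the bounded continuous function $\phi(X_2)$ differ by the strength of the root, which is positive and independent of $m$.

On a given slot, the data of Lemma 7 other than $f$ do not depend on $m$ once $m$ exceeds its depth. By forms (a) and (b) and a diagonal argument, a subsequence of $\Sigma^m$ converges on every slot, locally uniformly in $x$. Let $\Sigma$ be this limit on the slots and $\lambda I$ elsewhere. By tightness, we may assume that both sequences of path laws converge weakly.

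The sizes $r_k$ of the children of a node sum to at most $r/2$. Hence the spans of depth $j$ have total length at most $\Lambda2^{-j}$. Outside these spans there are only finitely many slots. On them, $\Sigma$ is continuous in $x$, except on grid lines at the single time $l$ of each slot of form (a).

Such a time $l$ is immediately preceded by a fixed frozen interval or by a fixed gap. Thus $X_l$ has a density that is bounded uniformly for large $m$, and the limit laws do not charge the grid lines. The martingale identities for $X$ and for
$$X_\tau X_\tau^{\mathsf T}-\int_0^\tau\Sigma(\lfloor r\rfloor,X_{\lfloor r\rfloor})\,dr$$
therefore pass to both limits, up to an error $O(\Lambda2^{-j})$. Since $j$ is arbitrary, both limits solve the equation with $b=\Sigma^{1/2}$.

Their laws differ at time $2$. The last step is the same kernel applied to the law of $X_1$, so their laws also differ at time $1$. □

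**Corollary 1.** *Fix $d\ge2$. Equation (1) has exactly one solution law, for every $\lambda$, all coefficients satisfying (H) and all initial data, if and only if $\dim_+\mathbb T=0$.*

*Remark 2.* Consider a control system $\Delta X=a(t,X,u)\Delta t+b(t,X,u)\Delta W$ with Borel coefficients, characteristics in $\Xi$, and bounded Borel costs. By Theorem 1, every Borel feedback can be implemented in the weak sense. By Theorem 2, it has a single cost when $\dim_+\mathbb T=0$. When $\dim_+\mathbb T>0$ and $d\ge2$, Theorem 3 gives a feedback with two different costs for some bounded smooth terminal cost. This happens already for $\Delta X=u\,\Delta W$, with the compact convex control set $\sqrt\lambda I\le u\le I$ and a suitable $\lambda$.

## 4. Example

Every countable compact time scale has forward dimension zero. So (1) is weakly well posed under (H) on the quantum time scale $\{q^{-k}:k\ge0\}\cup\{0\}$, $q>1$, including from the accumulation point $0$.

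On the other hand, $2^{N_1(s,t)}(t-s)\le1$, which gives $\dim_+\mathbb T\ge\dim_H\mathbb T$. Theorem 3 therefore applies, already in the plane, to the middle-thirds Cantor set and to every compact time scale that contains an interval.

The Hausdorff dimension does not decide the question. Start from $[0,1]$, and replace each interval of generation $k$, of length $\ell_k=4^{-k^2}$, by its two end intervals of length $\ell_{k+1}$. The resulting Cantor set $\mathbb K$ has Hausdorff dimension zero. Let $\pi$ be the probability measure that gives mass $2^{-k}$ to each interval of generation $k$.

Let $s<t$ in $\mathbb K$, and let $k$ be the last generation in which they share an interval. The distance from $s$ to any point of $\mathbb K\cap[t,1]$ lies in $[\ell_i/2,\ell_i]$ for some $i\le k$. Each such range contains at most two terms of a doubling sequence, so $N_1(s,t)\le2k+1$. Thus
$$2^{-N_1(s,t)/2}\ge\pi([s,t])/\sqrt2.$$
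Since $\pi$ has no atoms, $\dim_+\mathbb K\ge1/2$.

Now add the points $l+2^{-j}(l'-l)$, $j\ge1$, to each gap $(l,l')$ of $\mathbb K$, and call the resulting time scale $\mathbb K'$. For $s\in\mathbb K$ and $s<x\le1$, the interval $[x,s+2(x-s)]$ meets $\mathbb K'$. A doubling sequence can therefore be continued with ratios at most $4$ until its distance from $s$ exceeds $(1-s)/2$. In $\mathbb K'$ this gives
$$2^{-\alpha N_1(s,t)}\le\Big(\frac{2(t-s)}{1-s}\Big)^{\alpha/2}.$$
For $c<1$, cover $\mathbb K\cap[0,c]$ by intervals of generation $k$. Since $2^k\ell_k^{\alpha/2}\to0$, this set has content zero for every $\alpha>0$. As $\mathbb K'\setminus\mathbb K$ is countable, $\dim_+\mathbb K'=0$.

Consequently, for $d\ge2$ and along the inclusions $\mathbb K\subset\mathbb K'\subset[0,1]$, uniqueness in law for all coefficients satisfying (H) first fails, then holds, and then fails again.
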